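\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{enumerate}
\usepackage{amssymb}
\usepackage{fullpage}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\set}[1]{\left\lbrace #1\right\rbrace}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}

\begin{document}
\title{Moving observations of beams via Lagrange interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jaming and Komornik determined the constant velocities for which one moving
point observes the periodic one-dimensional Schr\"odinger and beam equations in
arbitrarily short time. We give a short self-contained proof of their result, in
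which Lagrange's interpolation formula replaces the theorems of Ingham and
Haraux. We also show that two points moving with different non-integer
velocities always observe the $2\pi$-periodic beam.
\end{abstract}

\maketitle

\section{Introduction}

Many observability problems reduce to lower bounds for nonharmonic Fourier
series. The usual source of such bounds is Ingham's theorem \cite{Ingham},
completed on short intervals by results of Kahane \cite{Kahane} and Haraux
\cite{Haraux}; see \cite{KL}. In this way Jaming and Komornik obtained the
following theorem, the central result of \cite{JK}. We write $A\ll B$ if
$A\le cB$ with a constant $c$ independent of the initial data or coefficients,
and $A\asymp B$ if $A\ll B\ll A$.

\begin{theorem}[Jaming--Komornik]\label{t11}
Let $a,t_1,x_1\in\RR$ and $T>0$. All solutions and Sobolev spaces below are
$2\pi$-periodic in $x$.
\begin{enumerate}[\upshape (i)]
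\item The solutions of $u_t+iu_{xx}=0$ satisfy
\begin{equation*}
\int_0^T\abs{u(t_1+t,x_1-at)}^2\dd t\asymp\norm{u(0)}_{L^2}^2
\end{equation*}
if and only if $a\notin\ZZ$.
\item The solutions of $u_{tt}+u_{xxxx}=0$ satisfy
\begin{equation*}
\int_0^T\abs{u(t_1+t,x_1-at)}^2\dd t
\asymp\norm{u(0)}_{L^2}^2+\norm{u_t(0)}_{H^{-2}}^2
\end{equation*}
if and only if $a\ne0$ and $(0,0)$ is the only integer solution of
$k^2+m^2=a(k-m)$.
\end{enumerate}
\end{theorem}

Our aim is to give a simpler proof of this theorem, in the complete form of
\cite[Theorems 3.1 and 4.4]{JK}.

The known proof checks gap conditions for the exponents and then quotes several
results. Ingham's direct and inverse inequalities, proved by means of specially
designed Fourier transforms, deal with the high frequencies. Haraux's averaging
argument restores the low frequencies one at a time. For the beam, a further
version of that argument handles a term that is linear in $t$. Proofs may be
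found in \cite[Section 2]{JS} and \cite{KL}. More general dispersive equations
have since been studied in \cite{WW}, and curved trajectories in \cite{HJWW};
the latter paper still refers to the Kahane--Haraux theorem for short straight
segments.

We use none of these results, and we treat all frequencies at once. Consider the
Gram matrix of finitely many exponentials for the weight $se^{-st}$ on
$(0,\infty)$. Up to a diagonal factor, it is the matrix of the translation
$q(z)\mapsto q(z+is)$ on polynomials. The opposite translation has the complex
conjugate matrix, so that an \emph{upper} bound for the Gram matrix also gives a
\emph{lower} bound. For quadratic exponents these bounds are
$e^{\pm O(\sqrt s)}$, whereas the times $t>T$ carry the factor $e^{-sT}$. It only
remains to take $s$ large. The argument needs no Fourier transform, compactness,
induction or complex analysis, and it gives explicit constants.

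The ingredients are classical. The Gram matrix is a Cauchy matrix, as in the
usual proof of M\"untz's theorem, and the formula for its inverse is a case of
the one that Schechter \cite{Schechter} derived by Lagrange interpolation.
Turning an upper bound into a lower one through an explicit dual system is an
idea of the Shapiro--Shields proof of Carleson's interpolation theorem
\cite{SS}. For real exponentials, Schwartz \cite{Schwartz} and Fattorini and
Russell \cite{FR} worked on the half-line before passing to a bounded interval.
Row sums of Gram matrices are used in \cite{HJWW}. Lower bounds of the form
$e^{-c/T}$ for quadratically growing exponents are known from constructions of
entire functions \cite{SAI,TT}. Our contribution is to combine the inversion
formula with a large parameter $s$, which makes the passage to $(0,T)$ a single
subtraction.

Section \ref{s2} contains the inequality for exponential sums. We apply it to
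the Schr\"odinger equation in Section \ref{s3} and to the beam in Section
\ref{s4}. There we also answer a question of \cite{JK} on two moving points, and
we explain why the statement of \cite{JK} on plates is not covered. Two
questions are collected in Section \ref{s5}. Statement numbers in \cite{JK}
refer to the arXiv version of March 2019.

\section{An Ingham type inequality}\label{s2}

For a nonempty countable set $\Lambda\subset\RR$ and $s>0$, put
\begin{equation*}
P_\Lambda(s):=\sup_{\lambda\in\Lambda}\
\prod_{\mu\in\Lambda\setminus\set{\lambda}}
\left(1+\frac{s}{\abs{\lambda-\mu}}\right).
\end{equation*}
We consider sums $f(t)=\sum_{\lambda\in\Lambda}c_\lambda e^{i\lambda t}$ with
$\abs{c}^2:=\sum\abs{c_\lambda}^2<\infty$.

\begin{theorem}\label{t21}
Assume that $P_\Lambda(s)\le e^{C\sqrt s}$ for some $C>0$ and all $s>0$. Then,
for every $T>0$, the series $f$ converges in $L^2(0,T)$ and
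\begin{equation*}
\frac T5e^{-20C^2/T}\abs{c}^2\le\int_0^T\abs{f(t)}^2\dd t\ll\abs{c}^2 .
\end{equation*}
\end{theorem}

\begin{proof}
It is enough to prove both inequalities, with uniform constants, for finite sums
$f(t)=\sum_{k=1}^nc_ke^{i\lambda_kt}$ with distinct $\lambda_k\in\Lambda$. The
upper bound then gives the convergence, and both bounds pass to the limit.

Let $s>0$ and $P:=P_\Lambda(s)$. We have
\begin{equation*}
s\int_0^\infty e^{-st}\abs{f(t)}^2\dd t=\sum_{j,k}G_{jk}c_j\overline{c_k},
\qquad G_{jk}:=\frac{is}{\lambda_j-\lambda_k+is},
\end{equation*}
so that $G$ is a nonnegative Hermitian matrix. Let $B$ be the diagonal matrix
with entries
\begin{equation*}
b_j:=\prod_{k\ne j}\left(1+\frac{is}{\lambda_j-\lambda_k}\right).
\end{equation*}
We use the norm $\norm{M}:=\max_j\sum_k\abs{M_{jk}}$, which is submultiplicative
and bounds the eigenvalues. Clearly $\norm B\le P$. Also $\norm G\le P$, because
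$G_{jj}=1$ and $1+\sum y_k\le\prod(1+y_k)$ for $y_k\ge0$.

Set $p(z):=\prod_k(z-\lambda_k)$. On the polynomials $q$ of degree $<n$ we take
the coordinates $x_k:=q(\lambda_k)/p'(\lambda_k)$, in which Lagrange's formula
reads $q(z)=p(z)\sum_kx_k/(z-\lambda_k)$. Since
$p(\lambda_j+is)=is\,b_j\,p'(\lambda_j)$, it gives
\begin{equation*}
\frac{q(\lambda_j+is)}{p'(\lambda_j)}=b_j\sum_kG_{jk}x_k .
\end{equation*}
Thus $BG$ is the matrix of the translation $q(z)\mapsto q(z+is)$. The same
computation with $-s$ in place of $s$ shows that the inverse translation has the
entrywise conjugate matrix $\overline B\,\overline G$. Hence
$G^{-1}=\overline B\,\overline G\,B$ and $\norm{G^{-1}}\le P^3$. The eigenvalues
of $G$ therefore lie in $[P^{-3},P]$, that is,
\begin{equation}\label{21}
P^{-3}\abs{c}^2\le s\int_0^\infty e^{-st}\abs{f(t)}^2\dd t\le P\abs{c}^2 .
\end{equation}

Taking $s=1$ gives the upper bound of the theorem. Next, the second inequality
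of \eqref{21}, applied to $f(\cdot+T)$, shows that the times $t>T$ contribute at
most $Pe^{-sT}\abs{c}^2$ to the middle term. Subtracting this contribution we
get
\begin{equation*}
s\int_0^T\abs{f(t)}^2\dd t\ge\left(P^{-3}-Pe^{-sT}\right)\abs{c}^2
\ge\left(e^{-3C\sqrt s}-e^{C\sqrt s-sT}\right)\abs{c}^2 .
\end{equation*}
The last bracket is positive for large $s$. To obtain the stated constant, put
$y:=5C^2/T$ and $s:=5y/T$; the bracket is then $e^{-3y}-e^{-4y}\ge ye^{-4y}$.
\end{proof}

The hypothesis excludes arithmetic progressions, so this theorem does not
contain Ingham's. It is suited to quadratic exponents, for which we will check
it by Euler's product
\begin{equation}\label{22}
\prod_{n=1}^\infty\left(1+\frac{r^2}{n^2}\right)=\frac{\sinh\pi r}{\pi r}
\le e^{\pi r},\qquad r>0.
\end{equation}

\section{One-dimensional Schr\"odinger equation}\label{s3}

The $2\pi$-periodic solutions of $u_t+iu_{xx}=0$ with $u(0)\in L^2$ are the
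functions
\begin{equation}\label{31}
u(t,x)=\sum_{k\in\ZZ}c_ke^{i(k^2t+kx)},\qquad
2\pi\sum_{k\in\ZZ}\abs{c_k}^2=\norm{u(0)}_{L^2}^2 .
\end{equation}
Given $a,t_1,x_1\in\RR$, we put $\lambda_k:=k^2-ak$ and
$d_k:=c_ke^{i(k^2t_1+kx_1)}$. The observed function is
\begin{equation}\label{32}
f(t):=u(t_1+t,x_1-at)=\sum_{k\in\ZZ}d_ke^{i\lambda_kt}.
\end{equation}
For initial data in $H^2$ this holds pointwise. In general the series defines
the trace, and its convergence in $L^2(0,T)$ will follow from Theorem \ref{t21}.
The same convention applies in the next section.

\begin{theorem}[{\cite[Theorem 3.1]{JK}}]\label{t31}
For all $a,t_1,x_1\in\RR$ and $T>0$, the solutions \eqref{31} have the following
properties.
\begin{enumerate}[\upshape (i)]
\item We have $\int_0^T\abs{f}^2\dd t\ll\sum_k\abs{c_k}^2$.
\item For $a\notin\ZZ$ we also have
$\sum_k\abs{c_k}^2\ll\int_0^T\abs{f}^2\dd t$.
\item For $a\in\ZZ$ we have
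$\int_0^T\abs{f}^2\dd t\asymp\sum_k\abs{d_k+d_{a-k}}^2$, and $f$ vanishes on
$\RR$ for some nonzero solution.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Lambda_a:=\set{\lambda_k:k\in\ZZ}$, and let $\delta\in(0,1]$ be the
distance from $a$ to $\ZZ\setminus\set a$. We claim that
\begin{equation}\label{33}
P_{\Lambda_a}(s)\le e^{2\pi\sqrt s/\delta}.
\end{equation}
Fix $k$. Since $\lambda_m-\lambda_k=(m-k)(m+k-a)$, the Cauchy--Schwarz inequality
gives
\begin{equation*}
\left(1+\frac{s}{\abs{\lambda_m-\lambda_k}}\right)^2
\le\left(1+\frac{s}{(m-k)^2}\right)\left(1+\frac{s}{(m+k-a)^2}\right)
\end{equation*}
whenever $\lambda_m\ne\lambda_k$. In each of the sets $\ZZ$ and $\ZZ-a$, the
$n$th positive and the $n$th negative element have modulus at least $n\delta$.
The product of the right sides over these $m$ is therefore at most
$\prod_{n\ge1}(1+s/(n\delta)^2)^4$, and \eqref{33} follows from \eqref{22}.

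Thus Theorem \ref{t21} applies to \eqref{32}, once the terms with equal exponents
are collected. If $a\notin\ZZ$, the $\lambda_k$ are distinct, and we get (i) and
(ii) because $\abs{d_k}=\abs{c_k}$. If $a\in\ZZ$, then $\lambda_m=\lambda_k$
exactly for $m\in\set{k,a-k}$. The collected coefficient is $d_k+d_{a-k}$, or
half of this when $k=a/2$. This gives the equivalence in (iii), and hence (i).
Finally, $f=0$ if $d_k=1$ and $d_{a-k}=-1$ for some $k\ne a/2$, all other
coefficients being zero.
\end{proof}

\begin{remarks}\mbox{}
\begin{enumerate}[\upshape (i)]
\item For $a\notin\ZZ$ we have obtained the explicit inequality
\begin{equation*}
\int_0^T\abs{u(t_1+t,x_1-at)}^2\dd t
\ge\frac T5\exp\left(-\frac{80\pi^2}{\delta^2T}\right)\sum_{k\in\ZZ}\abs{c_k}^2 .
\end{equation*}
The constant has not been optimized.
\item By \cite[Theorem 3.2 (ii)]{JK}, the inverse inequality still fails if we
observe finitely many segments issuing from $(t_1,x_1)$ with integer values of
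$a$. The example given there is $d_k=\operatorname{sgn}k$ for $\abs k\le n$ and
$d_k=0$ otherwise. To check it, note that $\sum\abs{d_k}^2=2n$, while the
sequence $d_k+d_{a-k}=d_k-d_{k-a}$ has $\ell^2$ norm $2$ for $a=1$, and hence at
most $2\abs a$ for every integer $a$.
\end{enumerate}
\end{remarks}

\section{Beam equation}\label{s4}

The $2\pi$-periodic solutions of $u_{tt}+u_{xxxx}=0$ with initial data in
$L^2\times H^{-2}$ are
\begin{equation}\label{41}
u(t,x)=c_0^++c_0^-t
+\sum_{k\ne0}\left(c_k^+e^{i(k^2t+kx)}+c_k^-e^{i(-k^2t+kx)}\right),
\end{equation}
where
\begin{equation*}
E:=\sum_{k\in\ZZ}\left(\abs{c_k^+}^2+\abs{c_k^-}^2\right)
\asymp\norm{u(0)}_{L^2}^2+\norm{u_t(0)}_{H^{-2}}^2 .
\end{equation*}
We keep the notations $\lambda_k$ and $\Lambda_a$. The observed function is now
\begin{equation}\label{42}
f(t):=u(t_1+t,x_1-at)
=d_0^-t+\sum_{k\in\ZZ}d_k^+e^{i\lambda_kt}+\sum_{m\ne0}d_m^-e^{-i\lambda_{-m}t},
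\end{equation}
with $d_0^+:=c_0^++c_0^-t_1$, $d_0^-:=c_0^-$ and
$d_k^\pm:=c_k^\pm e^{i(\pm k^2t_1+kx_1)}$ for $k\ne0$. In particular
$\sum(\abs{d_k^+}^2+\abs{d_k^-}^2)\asymp E$. The coincidences
$\lambda_k=-\lambda_{-m}$ are described by the finite set
\begin{equation*}
A_a:=\set{(k,m)\in\ZZ^2\setminus\set{(0,0)}\ :\ k^2+m^2=a(k-m)}.
\end{equation*}
This set is empty if $a$ is irrational, and it contains $(a,0)$ if $a$ is a
nonzero integer. If $a\notin\ZZ$, none of its points has a zero coordinate.

\begin{theorem}[{\cite[Theorem 4.4]{JK}}]\label{t41}
For all $a,t_1,x_1\in\RR$ and $T>0$, the solutions \eqref{41} have the following
properties.
\begin{enumerate}[\upshape (i)]
\item We have $\int_0^T\abs{f}^2\dd t\ll E$.
\item When $a\ne0$ and $A_a=\varnothing$, for instance when $a$ is irrational,
we also have $E\ll\int_0^T\abs{f}^2\dd t$.
\item When $a\in\ZZ$ or $A_a\ne\varnothing$, the function $f$ vanishes on $\RR$
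for some nonzero solution.
\end{enumerate}
\end{theorem}

\begin{proof}
We first check that Theorem \ref{t21} applies to
$\Gamma:=\Lambda_a\cup(-\Lambda_a)$. By symmetry it suffices to bound the product
defining $P_\Gamma(s)$ at a point $\lambda_k$. The factors coming from
$\Lambda_a$ are covered by \eqref{33}. For the others, note that
$\abs{\lambda_k+\lambda_m}/(1+k^2+m^2)\to1$ as $k^2+m^2\to\infty$, so that the
nonzero values of this quotient have a positive lower bound. Hence there is an
$\eta>0$, depending only on $a$, such that
\begin{equation*}
\abs{\lambda_k+\lambda_m}\ge\eta^2(1+\abs m)^2
\quad\text{whenever}\quad-\lambda_m\ne\lambda_k .
\end{equation*}
By \eqref{22}, the factors coming from $-\Lambda_a$ have product at most
$e^{2\pi\sqrt s/\eta}$, as required.

Collecting equal exponents in \eqref{42}, we write
$f(t)=d_0^-t+\sum_{\lambda\in\Gamma}g_\lambda e^{i\lambda t}$. Each $g_\lambda$
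is a sum of at most four coefficients $d_k^\pm$. We claim that
\begin{equation}\label{43}
\int_0^T\abs{f}^2\dd t\asymp\abs{d_0^-}^2+\sum_{\lambda\in\Gamma}\abs{g_\lambda}^2 .
\end{equation}
The upper bound is clear from Theorem \ref{t21}. For the lower bound put
$h:=T/2$. The difference $f(t+h)-f(t)$ is an exponential sum over $\Gamma$ with
constant term $hd_0^-$, so Theorem \ref{t21} gives
\begin{equation*}
\abs{d_0^-}^2\ll\int_0^h\abs{f(t+h)-f(t)}^2\dd t\le2\int_0^T\abs{f}^2\dd t .
\end{equation*}
Applying the same theorem to $f(t)-d_0^-t$ completes the proof of \eqref{43}.

Part (i) follows at once. Under the assumptions of (ii) we have $a\notin\ZZ$, so
no exponent is repeated within either sum of \eqref{42}. As $A_a=\varnothing$,
the two sums have no common exponent. The right side of \eqref{43} is thus
$\asymp E$. In (iii), if $a\in\ZZ$, the solution from Theorem \ref{t31} (iii) is
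also of the form \eqref{41}. Otherwise we pick $(k,m)\in A_a$ and take $d_k^+=1$,
$d_m^-=-1$, all other coefficients being zero.
\end{proof}

Theorem \ref{t11} is now proved. We add a consequence of \eqref{43} which gives
a positive answer to question (iv) of \cite[Section 6]{JK}.

\begin{theorem}\label{t42}
Let $a_1,a_2\in\RR\setminus\ZZ$ be different. For all
$(t_1,x_1),(t_2,x_2)\in\RR^2$ and $T>0$, the solutions \eqref{41} satisfy
\begin{equation*}
\sum_{j=1}^2\int_0^T\abs{u(t_j+t,x_j-a_jt)}^2\dd t\asymp E .
\end{equation*}
\end{theorem}

\begin{proof}
Call $c_k^+$ and $c_m^-$ exceptional if $(k,m)\in A_{a_1}\cup A_{a_2}$. These
coefficients are finite in number, and their indices are nonzero. Since
$a_j\notin\ZZ$, the only terms collected in \eqref{43} for the $j$th segment are
the disjoint pairs $d_k^+,d_m^-$ with $(k,m)\in A_{a_j}$. The left side is
therefore equivalent to the sum of the squared moduli of the non-exceptional
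coefficients plus a nonnegative Hermitian form in the exceptional ones. We only
have to show that this form is definite.

Suppose that it vanishes, and set the non-exceptional coefficients equal to zero.
For each $j$, the nonzero coefficients then split into pairs $c_k^+,c_m^-$ of
equal modulus with $k^2+m^2=a_j(k-m)$. Multiplying this equation by the common
squared modulus and summing over the pairs, we get
\begin{equation*}
\sum_kk^2\left(\abs{c_k^+}^2+\abs{c_k^-}^2\right)
=a_j\sum_kk\left(\abs{c_k^+}^2-\abs{c_k^-}^2\right),\qquad j=1,2 .
\end{equation*}
As $a_1\ne a_2$, both sums are zero. Hence all exceptional coefficients vanish.
\end{proof}

\begin{remarks}\label{r43}\mbox{}
\begin{enumerate}[\upshape (i)]
\item In \cite[Theorem 4.8]{JK} this estimate is characterized by the absence of
cycles $(k_1,m_1)$, $(k_2,m_1)$, $(k_2,m_2),\dots,(k_n,m_n)$, $(k_1,m_n)$ lying
alternately in $A_{a_1}$ and $A_{a_2}$. (That statement is printed for integers
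$a_1,a_2$, but the lemma on which it rests requires non-integers.) No such cycle
exists, since it would give $0<\sum(k_i^2+m_i^2)=a_j\sum(k_i-m_i)$ for both $j$.
\item Theorem \ref{t42} may fail if one of the $a_j$ is an integer. The solution
$\cos(4t+2x)-\cos(t+x)$ vanishes on both lines $x=-3t$ and $x=-5t/3$.
\item Theorem 5.1 in the arXiv version of \cite{JK} asserts that the periodic
plate equation $u_{tt}+\Delta^2u=0$ is observable from a segment through
$(x_1,y_1)$ with any direction $(a,b)\in\ZZ^2\setminus\set{(0,0)}$. This cannot
hold as stated: the nonzero periodic solution
\begin{equation*}
u(t,x,y)=\cos\bigl((a^2+b^2)t\bigr)\sin\bigl(b(x-x_1)-a(y-y_1)\bigr)
\end{equation*}
vanishes on that segment at all times.
\end{enumerate}
\end{remarks}

\section{Open problems}\label{s5}

The last two remarks raise questions that we have not settled here.
\begin{enumerate}[\upshape (i)]
\item When exactly one of $a_1,a_2$ is an integer, is there a simple description
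of the velocities and starting points for which Theorem \ref{t42} remains true?
\item Can the method of Section \ref{s2} be adapted to decide which finite unions
of oblique segments observe the periodic plate?
\end{enumerate}

\end{document}
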